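# Optimal Thresholds for Auctions with Binary Bids and Uniform Values: Hardness, and an FPTAS in the No-Gap Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—The seller of an object receives one bit from each of $N$ buyers, which tells whether the buyer's value exceeds a threshold set by the seller. This letter asks how hard it is to find the thresholds that maximize the seller's utility when the values are independent and uniform on buyer-specific intervals. We prove that the problem is NP-hard already in the no-gap case, where the seller's own value is at least the lower endpoint of every interval. For that case we also give a fully polynomial-time approximation scheme (FPTAS). The scheme rests on an exact rule: in an optimal auction, a buyer's own threshold determines which of the buyers with wider intervals he outranks. Both results carry over to order selection in optimal stopping with uniform variables, the FPTAS provided that an outside option exceeds all lower endpoints.**

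## I. Introduction

Auction design studies how to sell an object to buyers whose values are private. When independent values can be reported exactly, Myerson's optimal auction [1] scores each buyer using that buyer's distribution alone. When bandwidth allows only one bit per buyer, the seller must also choose the quantization thresholds, and these choices interact.

Cao, Brahma and Varshney [2] derived the optimal auction for given thresholds. They then turned to threshold design for values that are uniform on intervals $[a_i,b_i]$, solved it for one buyer, and explored it numerically for several. Earlier, Blumrosen, Nisan and Segal [3] had shown that optimal auctions with binary bids rank the buyers by a fixed priority, with thresholds given by a recursion. For nonidentical buyers this leaves $N!$ candidate rankings. Can the best one be found efficiently in the uniform model of [2]?

The ranking problem is closely related to sequential posted pricing [4] and to order selection in optimal stopping. Hill and Hordijk [5] solved the latter for variables uniform on intervals $[0,b_i]$. Agrawal, Sethuraman and Zhang [6] remarked that uniform distributions remain nontrivial in general. They proved NP-hardness for three-point distributions and gave an FPTAS when these share their top point. The hardness results of [7] and [8] concern discrete distributions and piecewise linear maps, respectively. Approximation schemes are known for general distributions [9], [10], but their running times are not polynomial in $1/\epsilon$, and Segev and Singla [10] ask for an FPTAS. Order-selection prophet inequalities, such as [11], use a different benchmark, the expected maximum. We know of no earlier hardness result or FPTAS for uniform distributions.

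This letter answers the question in the no-gap case. We prove *a)* a rule that every optimal ranking obeys, *b)* an FPTAS built on this rule, and *c)* NP-hardness of exact optimization.

Several ideas are borrowed. Splitting a sequence at an extreme element is Lawler's method for total tardiness [12], [13]. Passing from adjacent to distant interchanges is a recurring theme in scheduling [14]. Our convexity lemma is related to the negative Schwarzian derivative of quadratic maps [15]. One step of our reduction places pairs of items on opposite sides of a center, as in [16].

Sections II and III give the model and its formulation as an ordering problem. Section IV presents the rule, Section V the algorithm and the hardness result, and Section VI concludes.

## II. Auction Model

The seller values the object at $v_0$. The values $v_1,\dots,v_N$ of the buyers are independent, and $v_i$ is uniform on $[a_i,b_i]$. In computational statements, all data are rational and written in binary. Buyers with $b_i\le v_0$ are of no use to the seller and are discarded. We consider the *no-gap case*
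$$a_i\le v_0<b_i,\qquad i=1,\dots,N. \tag{1}$$

The seller chooses thresholds $\eta_i\in[a_i,b_i]$. Buyer $i$ is to bid $\omega_i=1$ if $v_i>\eta_i$, and $\omega_i=0$ otherwise. The mechanism must be Bayesian incentive-compatible and interim individually rational at every value $v_i$.

By [2, Theorem 1], the largest expected utility of the seller for given $\boldsymbol\eta$ is $v_0+\mathbb E\max\{0,u_1(\omega_1),\dots,u_N(\omega_N)\}$. For uniform values, the scores in that theorem are
$$u_i(1)=\eta_i-v_0,\qquad u_i(0)=\eta_i-b_i+a_i-v_0 .$$
Under (1) we have $u_i(0)\le0$, so this utility equals
$$\mathcal U(\boldsymbol\eta)=\mathbb E\max\big(\{v_0\}\cup\{\eta_i:\omega_i=1\}\big). \tag{2}$$

## III. Threshold Design Problem Formulation

Let $\mathcal U^*=\max_{\boldsymbol\eta}\mathcal U(\boldsymbol\eta)$. We call $\boldsymbol\eta$ *$\epsilon$-optimal* if
$$\mathcal U(\boldsymbol\eta)-v_0\ge(1-\epsilon)(\mathcal U^*-v_0).$$

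Suppose that the seller can fall back on an expected utility $s\ge v_0$. Giving buyer $i$ the first claim to the object at threshold $\eta$ changes it to
$$A_{i,\eta}(s)=s+(\eta-s)\Pr(v_i>\eta). \tag{3}$$
This is nondecreasing in $s$. The best threshold is $\eta=\min\{b_i,(b_i+s)/2\}$, and it yields
$$T_i(s)=s+c_i(b_i-s)_+^2,\qquad c_i=\frac1{4(b_i-a_i)} . \tag{4}$$
A larger $c_i$ means a narrower interval. We write compositions as products, so $T_kT_j(s)=T_k(T_j(s))$.

Our analysis of these maps uses only the following consequence of (1):
$$0<c_i(b_i-v_0)<\tfrac12,\qquad i=1,\dots,N. \tag{5}$$
Under (5), $T_i$ is continuously differentiable, convex, strictly increasing and 1-Lipschitz on $[v_0,\infty)$. It satisfies $s<T_i(s)<b_i$ for $s<b_i$, and $T_i(s)=s$ otherwise.

An *order* $\pi$ lists the buyers from the lowest priority to the highest. Its value is
$$\mathrm{val}(\pi)=T_{\pi(N)}\cdots T_{\pi(1)}(v_0).$$
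The *fallback* $V_i$ of buyer $i$ is the argument at which $T_i$ is evaluated in this composition. The next lemma is the priority description of [3] in our notation.

**Lemma 1.** *Under (1), $\mathcal U^*=\max_\pi\mathrm{val}(\pi)$. In an optimal order, $V_i<b_i$ for every $i$, and the thresholds $\eta_i=(b_i+V_i)/2$ are optimal. For any $\boldsymbol\eta$, listing the buyers by increasing threshold gives an order of value at least $\mathcal U(\boldsymbol\eta)$.*

*Proof:* See Appendix A.

## IV. Structure of the Optimal Order

We first compare two adjacent buyers. For $b_j\le b_k$ and $s\in[v_0,b_j)$, the advantage of listing $j$ before $k$ is
$$D_{jk}(s)=T_kT_j(s)-T_jT_k(s). \tag{6}$$

**Lemma 2.** *Assume (5), and let $j,k$ be nonidentical buyers with $b_j\le b_k$.*

1. *If $c_k\le c_j$, then $D_{jk}>0$ on $[v_0,b_j)$.*
2. *If $b_j<b_k$, there is a breakpoint $\tau_{jk}\in\{-\infty\}\cup[v_0,b_j)$ such that $D_{jk}(s)$ has the sign of $s-\tau_{jk}$. A finite breakpoint is a root of*
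$$h(s)=c_j(b_j-s)^4+2(b_k-b_j)(b_j-s)(b_k-s)-c_k(b_k-s)^4 .$$

*Proof:* See Appendix B.

Now label the buyers from the widest interval to the narrowest, so that $c_1\le\dots\le c_N$. Among equal widths, label them by nonincreasing $b_i$. For $j<k$, let $\tau_{jk}$ be the breakpoint of Lemma 2 if $b_j<b_k$, and put $\tau_{jk}=+\infty$ otherwise.

The two-buyer test turns out to remain exact however many buyers stand between the two, provided that it is applied at the fallback of the narrower one.

**Theorem 1.** *Assume (5). Take any optimal order, with identical buyers listed by decreasing label. Then, for all $j<k$,*
$$j\text{ precedes }k\quad\Longleftrightarrow\quad V_k>\tau_{jk}. \tag{7}$$

*Proof:* See Appendix C.

Under (1), the theorem describes the optimal auction as follows.

- Buyer $k$ outranks a wider buyer $j$ exactly when $\eta_k>(b_k+\tau_{jk})/2$. This cutoff does not depend on the other buyers.
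- Among the $2^{k-1}$ subsets of $\{1,\dots,k-1\}$, at most $k$ can be the set that buyer $k$ outranks.
- A buyer whose interval is wider and has a higher upper endpoint always has the higher priority.

The last item settles the two-buyer example of [2] with $v_0=10$ and intervals $[5,15]$ and $[8,20]$. The exact thresholds are $12.5$ and $15.3125$.

For a less obvious example, let $v_0=10$, and give buyer $j$ the interval $[0,19.5]$ and buyer $k$ the interval $[10,20]$. Then $\tau_{jk}\approx12.1$. If these are the only buyers, $k$ gets the lower priority, although his value stochastically dominates that of $j$. In a larger no-gap auction, he outranks $j$ exactly when his threshold exceeds the cutoff, which is about $16.1$.

## V. Computing the Quantization Thresholds

### A. An Approximation Scheme

Let $L_k(s)=\{j<k:\tau_{jk}<s\}$ and $\mathcal L_k=\{L_k(s):s\in\mathbb R\}$. Thus $\mathcal L_k$ is a chain of at most $k$ sets. Also put $\mathcal L_{N+1}=\{\emptyset,\{1,\dots,N\}\}$. Let $\mathcal S$ be the family of the $O(N^4)$ sets
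$$\{j\in L'\setminus L:\ j<\min(k,k')\},\qquad L\in\mathcal L_k,\ L'\in\mathcal L_{k'},\ 1\le k,k'\le N+1. \tag{8}$$

Put $R=\max_i c_i(b_i-v_0)^2$, and place a grid of step $\gamma=R/(N\lceil1/\epsilon\rceil)$ on $[v_0,v_0+NR]$. Let $\lfloor s\rfloor_\gamma$ be the largest grid point not exceeding $s$. For grid points $s$, set $G_\emptyset(s)=s$. For nonempty $S\in\mathcal S$ with largest label $k$, set
$$G_S(s)=\max_{L\in\mathcal L_k}\ G_{S\setminus(L\cup\{k\})}\Big(\big\lfloor T_k(G_{S\cap L}(s))\big\rfloor_\gamma\Big). \tag{9}$$
The maximum is over those $L$ for which both smaller sets lie in $\mathcal S$ and have $G$ defined. If there is no such $L$, then $G_S$ is undefined.

The algorithm computes $G_{\{1,\dots,N\}}(v_0)$ and traces back an order together with its rounded fallbacks $\tilde V_i$. It returns $\eta_i=\min\{b_i,(b_i+\tilde V_i)/2\}$.

**Theorem 2.** *Under (1), for every $\epsilon\in(0,1)$, this algorithm returns $\epsilon$-optimal thresholds. After polynomial-time preprocessing, it performs $O(N^7/\epsilon)$ operations on numbers whose length is polynomial in the input length and $\log(1/\epsilon)$.*

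*Proof:* See Appendix D.

### B. Hardness of Exact Design

The number of digits in the exact thresholds can double with each buyer. We therefore state hardness for outputs that have short descriptions.

**Theorem 3.** *Finding an optimal order is NP-hard, even under (1). Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm that runs in time polynomial in the input length and $\log(1/\epsilon)$ can find $\epsilon$-optimal thresholds, or estimate $\mathcal U^*-v_0$ with relative error $\epsilon$, on all instances satisfying (1).*

*Proof:* See Appendix E.

### C. Posted Prices and Optimal Stopping

The same compositions arise when buyers, or random variables, are approached one at a time in the reverse of the order $\pi$.

**Corollary 1.** *Selecting an optimal order is NP-hard, and maximizing the expected gain over $v_0$ admits an FPTAS, in each of the following settings.*

1. *Sequential posted pricing of one object, with independent values uniform on $[a_i,b_i]$ and $a_i<(b_i+v_0)/2$ for all $i$.*
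2. *Optimal stopping of independent variables $X_i$ uniform on $[\ell_i,b_i]$, with an outside option $v_0>\max_i\ell_i$.*

*Order selection is also NP-hard for nonnegative uniform variables with no outside option.*

*Proof:* See Appendix F.

## VI. Conclusion

For uniform values in the no-gap case, the design of optimal binary quantization thresholds is NP-hard but admits an FPTAS. The scheme works because a two-buyer test, applied at the narrower buyer's fallback, decides the relative priority of every pair.

The hardness result applies a fortiori to the unrestricted uniform model of [2]. Our scheme does not cover that model, since a buyer with $a_i>v_0$ can win by bidding 0, and then (2) fails. We leave the existence of an FPTAS in that case open.

## Appendix A: Proof of Lemma 1

Compose the maps $A_{i,\eta_i}$ in an order $\pi$, starting from $v_0$. The result is the expected threshold of the last listed buyer who bids 1, where $v_0$ is counted if nobody does. By (2), this is at most $\mathcal U(\boldsymbol\eta)$. For $\eta_i=\min\{b_i,(b_i+V_i)/2\}$ the composition equals $\mathrm{val}(\pi)$, so these thresholds give $\mathcal U(\boldsymbol\eta)\ge\mathrm{val}(\pi)$.

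Conversely, given $\boldsymbol\eta$, list the buyers by increasing threshold, and replace $A_{i,\eta_i}$ by the identity when $\eta_i<v_0$. The composition then equals (2). Each of its maps is at most $T_i$, so the order has value at least $\mathcal U(\boldsymbol\eta)$.

Finally, if $V_i\ge b_i$, then $T_i$ has no effect. Moving $i$ to the front strictly increases the value, because $T_i(v_0)>v_0$ and all the maps are strictly increasing. This last argument uses only (5). ∎

## Appendix B: Proof of Lemma 2

Here and in Appendix C, write
$$x=b_j-s,\quad d=b_k-b_j,\quad y=x+d,\quad r_j=c_jx^2,\quad r_k=c_ky^2 .$$
Then $h=c_jx^4+2dxy-c_ky^4$, and (5) gives $c_jx<1/2$ and $c_ky<1/2$. Expansion gives the polynomial identity
$$\big[(x-r_k)-c_j(x-r_k)^2\big]-\big[(x-r_j)-c_k(y-r_j)^2\big]=c_jc_kh . \tag{10}$$

If $r_k<x$, that is, if $T_k(s)<b_j$, the left side of (10) is $D_{jk}(s)$. If $r_k\ge x$, then $D_{jk}(s)=T_kT_j(s)-T_k(s)>0$.

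If $d=0$ and $c_k<c_j$, then $h>0$, which proves part 1 in this case. Assume $d>0$ from now on. At any point where $D_{jk}\le0$ we have $r_k<x$ and $h\le0$. Hence $2dxy<c_ky^4<xy^2$, which gives
$$x<y<2x. \tag{11}$$

If $c_k\le c_j$, such a point would also satisfy
$$2dxy\le c_k(y^4-x^4)<\frac{d(x+y)(x^2+y^2)}{2y}.$$
With $t=y/x$, this reads $(t-1)(t^2-2t-1)>0$, which is false for $1<t<2$. Part 1 follows.

For part 2, consider a zero of $D_{jk}$. Differentiating with $d$ fixed, and using $h=0$ and (11), we get
$$\frac{\partial h}{\partial x}=4c_jx^3+2d(x+y)-4c_ky^3=2d\Big(\frac{2c_jx^3}{y}+y-3x\Big)<0 .$$
So at every zero, $D_{jk}$ passes from negative to positive as $s$ increases. There is therefore at most one zero. Near $b_j$ we have $r_k\ge x$, and thus $D_{jk}>0$. Part 2 follows. ∎

## Appendix C: Proof of Theorem 1

The buyers between $j$ and $k$ enter the proof only through a convexity property. For $s<\beta$, let $\zeta_\beta(s)=1/(\beta-s)$.

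**Lemma 3.** *Let $F$ be a composition of maps $T_i$. On $\{s\ge v_0:F(s)<\beta\}$, the quantity $\zeta_\beta(F(s))$ is a convex increasing function of $\zeta_\beta(s)$.*

*Proof:* Convex increasing functions are closed under composition, and all intermediate values are at most $F(s)$. So it suffices to treat one map $T(s)=s+c(b-s)_+^2$.

The derivative of $\zeta_\beta(T(s))$ with respect to $\zeta_\beta(s)$ is
$$T'(s)\,\frac{(\beta-s)^2}{(\beta-T(s))^2}.$$
It is positive and continuous, and it equals 1 for $s\ge b$. For $s<b$, put $p=\beta-s$, $q=b-s$ and $r=cq^2\in(0,p)$. Its logarithmic derivative in $s$ is
$$\frac{2c}{1-2cq}-\frac2p+\frac{2(1-2cq)}{p-r}=\frac{2c\,[(p-q)^2+r(3p-2q)]}{p(p-r)(1-2cq)} .$$
The bracket is affine in $r$. It equals $(p-q)^2$ at $r=0$ and $(2p-q)^2$ at $r=p$, so it is nonnegative. ∎

Fix an optimal order. Since all maps are strictly increasing, no rearrangement of a block of consecutive buyers can increase the output of that block.

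Consider a block $(i,J,i')$, where $J$ is a possibly empty list with composition $F$. Let $V$ be the input of the block and $O=T_{i'}FT_i(V)$ its output. Let $\zeta$ be either the identity or $\zeta_\beta$ with $\beta>O$. In both cases $F$ is convex in the coordinate $\zeta$ wherever $F\le O$. Define
$$\lambda(s)=\frac{\zeta(T_i(s))-\zeta(s)}{\zeta(T_{i'}(s))-\zeta(s)} .$$

**Lemma 4.** *There is a unique $W\in[V,V_{i'}]$ with $T_iT_{i'}(W)=O$. If $T_i(V)\le T_{i'}(V)$ and $\lambda(V)\le\lambda(W)$, then $T_iT_{i'}(W)\le T_{i'}T_i(W)$.*

*Proof:* Comparison with the block $(J,i',i)$ gives $T_iT_{i'}F(V)\le O$. Hence $W$ exists, is unique, and satisfies $W\ge F(V)\ge V$. Also $T_{i'}(W)\le O=T_{i'}(V_{i'})$, so $W\le V_{i'}<b_{i'}$. In particular, $\lambda$ is defined on $[V,W]$.

Comparison with $(i',J,i)$ gives $FT_{i'}(V)\le T_{i'}(W)$. Since $\lambda(V)\in[0,1]$, convexity yields
$$\zeta(FT_i(V))\le(1-\lambda(V))\,\zeta(W)+\lambda(V)\,\zeta(T_{i'}(W))\le\zeta(T_i(W)).$$
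Thus $FT_i(V)\le T_i(W)$. Applying $T_{i'}$ gives $O\le T_{i'}T_i(W)$. ∎

The next two claims concern any nonidentical buyers $j,k$ with $b_j\le b_k$, regardless of their labels.

**Claim A.** *If $b_j<b_k$, $c_j\le c_k$ and $j$ precedes $k$, then $V_k>\tau_{jk}$.*

*Proof:* Consider the block $(j,J,k)$, and suppose that $V_k\le\tau_{jk}$. Then $D_{jk}(V_k)\le0$, so $O=T_k(V_k)<b_j$ by Appendix B. We apply Lemma 4 with $\zeta=\zeta_{b_j}$, noting that $T_j\le T_k$.

Since $T_k(W)\le O<b_j$, we have $T_k(W)<T_jT_k(W)=O$, and so $W<V_k$. Hence $D_{jk}<0$ on $[V,W]$, which gives $r_k<x$ and $h<0$ there. On this interval,
$$\lambda=\frac{r_j(x-r_k)}{r_k(x-r_j)},\qquad \frac{\partial\log\lambda}{\partial x}=\frac1{x-r_j}-\frac{x-d}{y(x-r_k)} .$$
From $h<0$ we obtain
$$y^2(x-r_k)<x(x^2-d^2)-r_jx^2\le(x^2-d^2)(x-r_j).$$
Division by $y=x+d$ shows that the derivative above is negative. So $\lambda$ increases with $s$, and Lemma 4 gives $D_{jk}(W)\ge0$. This is a contradiction. ∎

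**Claim B.** *If $k$ precedes $j$, then $D_{jk}$ is not positive throughout $[V_k,b_j)$.*

*Proof:* Consider the block $(k,J,j)$, with input $V=V_k$ and output $O=T_j(V_j)<b_j$. Suppose that $D_{jk}>0$ on $[V,b_j)$.

*Case 1: $T_k(V)\le T_j(V)$.* Apply Lemma 4 with $\zeta$ the identity. Here $\lambda=(c_k/c_j)(1+d/x)^2$ is nondecreasing in $s$. We get $D_{jk}(W)\le0$ with $V\le W\le V_j<b_j$, a contradiction.

*Case 2: $T_k(V)>T_j(V)$.* Put $P_1=T_j(V)$, $P_2=T_k(V)$ and $P_3=T_kT_j(V)$, so that $P_1<P_2<P_3$. Comparison with the blocks $(j,J,k)$ and $(j,k,J)$ gives
$$F(P_1)\le T_k^{-1}(O),\qquad F(P_2)=T_j^{-1}(O),\qquad P_3\le F(P_3)\le O. \tag{12}$$

Let $\zeta=\zeta_{b_j}$, and define $\theta\in(0,1)$ by $\zeta(P_2)=\theta\zeta(P_1)+(1-\theta)\zeta(P_3)$. For $s\in[P_3,O]$, let
$$\mu(s)=\frac{\zeta(s)-\zeta(T_j^{-1}(s))}{\zeta(s)-\zeta(T_k^{-1}(s))} .$$
The inequality $D_{jk}(V)>0$ says that $T_j^{-1}(P_3)>P_2$, so $\mu(P_3)<\theta$. On the other hand, Lemma 3 and (12) give
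$$\zeta(T_j^{-1}(O))\le\theta\,\zeta(T_k^{-1}(O))+(1-\theta)\,\zeta(O),$$
that is, $\mu(O)\ge\theta$. We reach a contradiction by showing that $\mu$ is nonincreasing on $[P_3,O]$.

Put $\xi=b_j-s$, $X=b_j-T_k^{-1}(s)$ and $Z=b_j-T_j^{-1}(s)$. These are positive, and
$$\xi=X-c_k(X+d)^2=Z-c_jZ^2,\qquad \mu=\frac{c_jZX}{c_k(X+d)^2}.$$
The derivatives of $Z$ and $X$ with respect to $\xi$ are $Z/(2\xi-Z)$ and $(X+d)/(2\xi-X+d)$. Both denominators are positive by (5). Therefore
$$\frac{\partial\log\mu}{\partial\xi}=\frac1{2\xi-Z}-\frac{X-d}{X(2\xi-X+d)} .$$
We must show that this is nonnegative. That is clear if $X\le d$. If $X>d$, it is equivalent to
$$2d\xi-(X-d)(X-Z)\ge0. \tag{13}$$

To prove (13), let $s_0=T_j^{-1}T_k^{-1}(s)\ge V$. Rescale lengths, and inversely the coefficients $c_i$, so that $b_j-s_0=1$. Then $X=1-c_j$, $c_j<1/2$, $d<X<1$ and $0<Z<1$.

Since $T_k(s_0)<s<b_j$ and $D_{jk}(s_0)>0$, we have $h(s_0)>0$. This means that
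$$c_k<\kappa:=\frac{c_j+2d(1+d)}{(1+d)^4}.$$
Put
$$Z_0=1-\kappa(1+d)^2=\frac{X-d^2}{(1+d)^2}\in(0,1).$$
Identity (10), with $x=1$ and with $\kappa$ in place of $c_k$, has right side zero. It gives
$$Z_0-c_jZ_0^2=X-\kappa(X+d)^2<\xi .$$
The function $t-c_jt^2$ increases on $[0,1]$, so $Z>Z_0$. Also $\xi>Z_0(1-c_j)=XZ_0$. The left side of (13) is therefore at least
$$2dXZ_0-(X-d)(X-Z_0)=\frac{d^2(1-X)(X+d)}{(1+d)^2}\ge0 .$$
This proves Claim B. ∎

We now prove (7). Let $j<k$, so that $c_j\le c_k$.

Suppose first that $b_j<b_k$. If $j$ precedes $k$, Claim A gives $V_k>\tau_{jk}$. If $k$ precedes $j$, Claim B and part 2 of Lemma 2 give $V_k\le\tau_{jk}$.

Suppose next that $b_j\ge b_k$, so that $\tau_{jk}=+\infty$. If the two buyers are identical, $k$ precedes $j$ by convention. Otherwise, part 1 of Lemma 2 and Claim B, with the roles of $j$ and $k$ exchanged, show that $j$ cannot precede $k$. ∎

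## Appendix D: Proof of Theorem 2

Fix an optimal order as in Theorem 1. Call a block of consecutive buyers *enclosed* if each of its two neighbors has a larger label than every member of the block. A missing neighbor is given the label $N+1$. In particular, the whole order is enclosed.

Let an enclosed block have left neighbor $k$ and right neighbor $k'$. Its members are exactly the buyers $j<\min(k,k')$ that follow $k$ and precede $k'$. By (7), they form the set (8) with $L=L_k(V_k)$ and $L'=L_{k'}(V_{k'})$. For a missing neighbor we take $L=\emptyset$ or $L'=\{1,\dots,N\}$, respectively. Hence the set $S$ of every enclosed block belongs to $\mathcal S$.

Removing the largest label $m$ from a nonempty enclosed block leaves two enclosed blocks, possibly empty. By (7), the first has the set $S\cap L_m(V_m)$. This split is one of those considered in (9).

A *rounded run* along a list of buyers applies $s\mapsto\lfloor T_i(s)\rfloor_\gamma$ for each buyer in turn. Induction on $|S|$ gives two facts.

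- Whenever $G_S$ is defined, it is nondecreasing, and $G_S(s)$ is the result of a rounded run from $s$ along some ordering of $S$.
- If $S$ is the set of an enclosed block, then $G_S$ is defined, and $G_S(s)$ is at least the result of the rounded run from $s$ along that block.

Each map adds at most $R$, and one of them adds exactly $R$ when applied first. So $R\le\mathcal U^*-v_0\le NR$. The rounded run from $v_0$ along the optimal order therefore stays within the range of the grid, and each rounding loses less than $\gamma$. As the maps are 1-Lipschitz,
$$G_{\{1,\dots,N\}}(v_0)\ge\mathcal U^*-N\gamma\ge\mathcal U^*-\epsilon(\mathcal U^*-v_0).$$

For the returned thresholds, $A_{i,\eta_i}$ is nondecreasing and agrees with $T_i$ at $\tilde V_i$. The composition of these maps along the returned order is thus at least $G_{\{1,\dots,N\}}(v_0)$. By Appendix A, so is $\mathcal U(\boldsymbol\eta)$.

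It remains to bound the time. A finite $\tau_{jk}$ is the unique root of the rational quartic $h$ with $v_0\le s<b_j$ and $T_k(s)<b_j$. Such roots can be detected and compared exactly in polynomial time by Sturm sequences, which yields the families $\mathcal L_k$ and $\mathcal S$. The table (9) has $O(N^4)$ sets and $O(N^2/\epsilon)$ grid points, and each entry is a maximum of at most $N$ terms. All stored numbers are grid points. ∎

## Appendix E: Proof of Theorem 3

We reduce from the NP-complete problem Partition [17]: given positive integers $\alpha_1,\dots,\alpha_n$, decide whether $\sum_l y_l\alpha_l=0$ for some $y\in\{\pm1\}^n$. The notation introduced here is local to this appendix.

### Step 1: Squared partial sums

Let $m=3n$, $\beta_l=3(n-l)\alpha_l$, $R_0=6n\sum_l\alpha_l$ and $A=5nR_0$. For $l=1,\dots,n$, put
$$t_{3l-2}=A,\qquad t_{3l-1}=2A+\beta_l,\qquad t_{3l}=A+\beta_l+\alpha_l .$$
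For $\sigma\in\{\pm1\}^m$, define
$$X_k=\sum_{i\le k}\sigma_it_i,\qquad f(\sigma)=\sum_{k=1}^mX_k^2 .$$
Call $\sigma$ *balanced* if, for every $l$, its $l$th triple has the form $(y_l,-y_l,y_l)$.

We first show that every minimizer of $f$ is balanced. Let $X^0$ be the vector of signed partial sums of the weights $1,2,1,1,2,1,\dots$. Since $\sum_l(2\beta_l+\alpha_l)\le R_0$, we have $\|X-AX^0\|_2\le R_0\sqrt{3n}$.

The entry $X^0_k$ is even when $3\mid k$ and odd otherwise, and $\sigma$ is balanced exactly when all the entries $X^0_{3l}$ vanish. Hence $\|X^0\|_2^2=2n$ for balanced $\sigma$, and $\|X^0\|_2^2\ge2n+4$ for all other $\sigma$. The assertion follows from
$$A\big(\sqrt{2n+4}-\sqrt{2n}\big)\ge\frac{2A}{\sqrt{6n}}>2R_0\sqrt{3n}.$$

For balanced $\sigma$ we have $X=\sum_ly_l\mathbf w_l$, where
$$\mathbf w_l=(0,\dots,0,\ A,\ -A-\beta_l,\ \alpha_l,\dots,\alpha_l)$$
ends with $3(n-l)+1$ copies of $\alpha_l$. The entries of $\mathbf w_l$ sum to $\alpha_l$. For $l'<l$, the vector $\mathbf w_{l'}$ equals $\alpha_{l'}$ on the support of $\mathbf w_l$, so $\langle\mathbf w_{l'},\mathbf w_l\rangle=\alpha_{l'}\alpha_l$. Therefore
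$$f(\sigma)=\sum_l\big(\|\mathbf w_l\|_2^2-\alpha_l^2\big)+\Big(\sum_ly_l\alpha_l\Big)^2 . \tag{14}$$
A minimizer of $f$, or its minimum value, decides Partition.

### Step 2: An ordering problem

Given positive integers $p_1,\dots,p_N$ with sum $p$, lay intervals of these lengths end to end on $[-p/2,p/2]$ in an order $\pi$. Let $S_j$ be the total length before interval $j$, and let $M_j=S_j+(p_j-p)/2$ be its midpoint. We reduce the minimization of $f$ to the maximization of
$$Q(\pi)=\sum_jp_j^2M_j^2 .$$

Let $K=\max_kt_k$ and $H_k=3(m-k+1)K$. Take $N=2m+1$ numbers $e_j$, namely zero and the pairs $H_k\pm t_k$ for $k=1,\dots,m$. Both members of pair $k$ are positive and exceed both members of every later pair. Put
$$E=\sum_je_j,\qquad B=2m^2E^4,\qquad P=10B,\qquad p_j=P+e_j .$$

Then $M_j=P\mu_j+\nu_j$, where $\mu_j\in\{-m,\dots,m\}$ is the position of $j$ counted from the center, and
$$\nu_j=\frac12\Big(\sum_{i\text{ before }j}e_i-\sum_{i\text{ after }j}e_i\Big).$$
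Integrating $t^2$ over $[-p/2,p/2]$ shows that $\sum_jp_jM_j^2=(p^3-\sum_jp_j^3)/12$, which does not depend on the order. Subtracting $P$ times this sum from $Q$ leaves $\sum_j(P+e_j)e_j(P\mu_j+\nu_j)^2$. Hence
$$Q=\text{const}+P^3Q_3+P^2Q_2+PQ_1+Q_0, \tag{15}$$
where
$$\begin{aligned}Q_3&=\sum_je_j\mu_j^2,& Q_2&=\sum_j(e_j^2\mu_j^2+2e_j\mu_j\nu_j),\\ Q_1&=\sum_j(e_j\nu_j^2+2e_j^2\mu_j\nu_j),& Q_0&=\sum_je_j^2\nu_j^2 .\end{aligned}$$

All four sums have absolute value at most $B$, and $Q_3$ and $Q_2$ are integers. So a maximizer of $Q$ maximizes $Q_3$ and, subject to that, $Q_2$.

By the rearrangement inequality, $Q_3$ is maximal exactly when zero is at the center and pair $k$ occupies the positions $\pm(m-k+1)$. Such an order is described by a sign vector $\sigma$, where $H_k+\sigma_kt_k$ is the member of pair $k$ on the left. Among these orders, $\sum_je_j^2\mu_j^2$ is constant.

Put $X_0=0$, $\bar X_k=(X_{k-1}+X_k)/2$ and $J_k=H_k/2+\sum_{l>k}H_l$. The left member of pair $k$ has $\nu=\bar X_k-J_k$, and the right member has $\nu=\bar X_k+J_k$. The pair therefore contributes
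$$2(m-k+1)\big(2H_kJ_k-2\sigma_kt_k\bar X_k\big)=2(m-k+1)\big(2H_kJ_k-X_k^2+X_{k-1}^2\big)$$
to $\sum_j2e_j\mu_j\nu_j$. Summation by parts gives
$$Q_2=\text{const}-2f(\sigma). \tag{16}$$
Thus a maximizer of $Q$ yields a minimizer of $f$.

### Step 3: Uniform buyers

For a parameter $\delta$, set $v_0=0$ and
$$c_j=\delta p_j,\qquad d_j=\frac{\delta p_j}2+\delta^2\Big(\frac{5p_j^2}4-\frac{p_jp}2\Big),\qquad b_j=1+d_j,\qquad a_j=b_j-\frac1{4c_j}.$$
In the coordinate $z=1/(1-s)$, which starts at 1, the map $s\mapsto s+c_j(b_j-s)^2$ becomes $z\mapsto z+\varphi_j(z)$, where
$$\varphi_j(z)=\frac{g}{1-g/z},\qquad g=c_j(1+d_jz)^2 .$$
Let $Z_\pi(\delta)$ be the final value of $z$ under the order $\pi$.

Let $\rho=1/(10p)$, and first allow complex $\delta$ with $|\delta|\le\rho$. Then $\sum_j|c_j|\le1/10$ and $|d_j|\le0.07$. If $|z-1|\le1/2$, then $|g|\le\frac54|c_j|$ and $|g/z|\le\frac14$, so $|\varphi_j(z)|\le2|c_j|$. By induction, $|z-1|\le1/5$ at every step. Hence $Z_\pi$ is analytic on this disc. By Cauchy's estimate, its Taylor remainder after degree four is at most $(|\delta|/\rho)^5$ in modulus when $|\delta|\le\rho/2$.

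For real $\delta\in(0,\rho]$, these bounds give $a_j<0<b_j$, so (1) holds. They also keep $s$ below every $b_j$, so the positive part in (4) is inactive and $\mathrm{val}(\pi)=1-1/Z_\pi(\delta)$.

We next compute the Taylor polynomial. We have
$$\varphi_j(z)=c_j+2c_jd_jz+\frac{c_j^2}z+c_jd_j^2z^2+4c_j^2d_j+\frac{c_j^3}{z^2}+\delta^4\psi_j(z,\delta),$$
with $\psi_j$ analytic near $(1,0)$. Buyer $j$ is reached at $z=1+w$, where $w=\delta S_j+O(\delta^2)$. Therefore
$$\varphi_j(1+w)-\varphi_j(1)=(2c_jd_j-c_j^2+2c_jd_j^2-2c_j^3)\,w+c_j^2w^2+O(\delta^5).$$
By the choice of $d_j$, the coefficient of $w$ is $\delta^3p_j^2(p_j-p)+O(\delta^4)$. The right side is thus
$$\delta^4p_j^2\big(S_j^2+(p_j-p)S_j\big)+O(\delta^5)=\delta^4p_j^2\Big(M_j^2-\frac{(p_j-p)^2}4\Big)+O(\delta^5).$$
Summing over $j$, the Taylor polynomial of $Z_\pi$ of degree four is $C(\delta)+\delta^4Q(\pi)$, where $C$ does not depend on $\pi$.

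Now fix $\delta=\rho^5/100$. The resulting auction has a description of polynomial length, and every order satisfies
$$\big|Z_\pi(\delta)-C(\delta)-\delta^4Q(\pi)\big|\le\delta^4/100 . \tag{17}$$
Since $4Q$ is an integer, an order that does not maximize $Q$ loses at least $0.23\,\delta^4$ in $Z_\pi$. As $1\le Z_\pi\le6/5$, it loses more than $\delta^4/10$ in value.

Consequently, any order of value at least $\mathcal U^*-\delta^4/10$ maximizes $Q$ and decides Partition. In particular, finding an optimal order is NP-hard.

Finally, let $\epsilon=\delta^4/100$, so that $\log(1/\epsilon)$ is polynomial in the input length. Since $\mathcal U^*\le1/6$, Lemma 1 turns $\epsilon$-optimal thresholds into such an order. Likewise, an estimate of $\mathcal U^*$ with relative error $\epsilon$ determines $\max Q$ exactly, by (17). Then (15) and (16) determine $\min f$, because $C(\delta)$, $\max Q_3$ and the constants in those equations are computable in polynomial time. Either output decides Partition.

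Adding a common constant to $v_0$ and to all endpoints makes all values nonnegative and leaves all gains over $v_0$ unchanged. ∎

## Appendix F: Proof of Corollary 1

Discard the buyers or variables with $b_i\le v_0$. In setting 1, the best price against a continuation value $s\in[v_0,b_i)$ is $(b_i+s)/2>a_i$, so backward induction uses the maps (4). In setting 2, for $s\ge v_0$,
$$\mathbb E\max(X_i,s)=s+c_i(b_i-s)_+^2,\qquad c_i=\frac1{2(b_i-\ell_i)} .$$
In both settings the hypothesis is exactly (5). Theorem 1 and the computation of a near-optimal order in Appendix D use nothing more, so the FPTAS applies. The instances of Appendix E belong to both settings, with $\ell_i=2a_i-b_i$, which gives hardness.

For the last assertion, translate such an instance so that all $\ell_i\ge0$. Replace the outside option by an extra variable $X_0$, uniform on $[v_0,v_0+\delta^4/10]$. Observing $X_0$ last shows that the new optimum is at least $\mathcal U^*$.

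For any order, raising the terminal value from 0 to $v_0+\delta^4/10$ cannot lower the value of the order, and it makes $X_0$ irrelevant. The remaining maps are 1-Lipschitz. Deleting $X_0$ from an optimal order therefore leaves an order of value at least $\mathcal U^*-\delta^4/10$ in the instance with the outside option. By Appendix E, this order decides Partition. ∎
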